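\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\recc}{0^{\infty}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\mgeq}{\succcurlyeq}

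\begin{document}

\title{A universality theorem for recession cones of spectrahedral shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectrahedral shadow is a projection of the solution set of a linear matrix inequality. Such sets are convex and semialgebraic, and the converse, conjectured by Helton and Nie, is known to be false. We show that it becomes true once recession cones are admitted. For every convex semialgebraic cone $K\subseteq\R^n$ there is a spectrahedral shadow in $\R^{2n}$, in general not closed, that is described by $3\times3$ matrix inequalities and has recession cone $K\times\{0\}$. Inequalities of size $2\times2$ do not suffice, and the number of additional dimensions is optimal up to a constant factor. We also prove that deciding whether a spectrahedral shadow is closed and deciding membership in its recession cone are complete for the universal theory of the reals. Approximating the recession cone to any nontrivial accuracy is NP-hard already in $\R^3$. For closed sets in the plane it is at least as hard as exact semidefinite feasibility.
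\end{abstract}

\section{Introduction}
The recession cone of a convex set consists of the translations that map the set into itself. It has to be taken into account whenever an unbounded set is approximated by polyhedra \cite{NR95}, and computing it is a step in recent methods for unbounded vector optimization and convex projection problems \cite{KU23,KR23}.

Spectrahedral shadows are the sets over which semidefinite programming can optimize. Much of their usefulness comes from their calculus: intersections, linear images, convex hulls, polars and closures stay within the class. Nemirovski \cite{Nem07} asked whether every convex semialgebraic set is a spectrahedral shadow, and Helton and Nie \cite{HN09} conjectured that this is so. It holds for closed sets in the plane \cite{Sch21} and for compact sets with Nash-smooth, positively curved boundary \cite{Sch25}. Scheiderer \cite{Sch18} disproved the general conjecture. Among the counterexamples are the cone of nonnegative ternary sextics \cite{Sch18} and the cone of copositive $5\times5$ matrices \cite{BKT22}.

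D\"orfler and L\"ohne \cite{DL22} gave an algorithm that approximates the recession cone of a spectrahedral shadow by polyhedral cones, see also \cite{DL23}. They count the recession cone among the operations that preserve the class, and for closed sets they derive a representation of polynomial size from Ramana's duality theory \cite{Ram97}. Their algorithm requires a closed set and an interior point of the recession cone. Projections of spectrahedra, however, need not be closed. Non-closed shadows were studied by Netzer \cite{Net10}, who showed for instance that passing to the relative interior and removing a face preserve the class. For linear images of the positive semidefinite cone itself, closedness was characterized by Pataki \cite{Pat17}, see also \cite{JS20}.

In this article we determine which cones occur as recession cones of arbitrary spectrahedral shadows. Up to linear isomorphism, \emph{all} convex semialgebraic cones do. The class is therefore not preserved under this operation, and applying it once closes the whole gap between spectrahedral shadows and convex semialgebraic sets. We also locate the point at which the phenomenon begins. The closure of the recession cone is still a spectrahedral shadow if only $2\times2$ matrix inequalities are used, or if the cone has codimension at most one. This fails for $3\times3$ inequalities and for codimension two, and each further dimension yields new cones. Finally, we show that the recession cone is intractable when the assumptions of \cite{DL22} are dropped, and that their closedness assumption is itself hard to verify. The correctness theorems of \cite{DL22} are not affected.

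Two tools are used. The first is a small matrix inequality, of the kind that occurs in Ramana's dual \cite{Ram97} and in \cite{Net10}, which multiplies two variables over the boundary of a ball and imposes no condition over its interior. The second is the fact, proved below, that every semialgebraic function is the solution of a second-order cone system whose data are polynomials in the argument.

Notation and known results are collected in Section \ref{sec:prelim}. The universality theorem is proved in Section \ref{sec:univ}, and Section \ref{sec:sharp} shows in which sense it is sharp. Section \ref{sec:compl} contains the complexity results. We close with three examples.

\section{Preliminaries}\label{sec:prelim}
We write $\conv$, $\cone$, $\interior$, $\bd$ and $\cl$ for convex hull, conical hull, interior, boundary and closure, and $B_k$ for the closed Euclidean unit ball of $\R^k$. Cones always contain the origin. The \textit{recession cone} of a convex set $C\subseteq\R^n$ is
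\[
\recc C=\set{d\in\R^n\mid C+d\subseteq C}.
\]
It is a convex cone, and every convex cone is its own recession cone. If $C$ is nonempty, then by \cite[Theorem 8.2]{Roc70}
\begin{equation}\label{eq:limits}
\recc(\cl C)=\set{\lim t_jx_j\mid t_j\downarrow0,\ x_j\in C}=\set{d\mid (d,0)\in\cl\cone(C\times\{1\})}.
\end{equation}
As in \cite{DL22}, an \textit{$\varepsilon$-approximation} of a convex cone $K$ is a polyhedral cone $R$ with $R\subseteq K$ or $K\subseteq R$ such that $R\cap B_n$ and $K\cap B_n$ have Hausdorff distance at most $\varepsilon$.

A \textit{pencil} of size $\ell$ is a linear map into the real symmetric $\ell\times\ell$ matrices, and $X\mgeq0$ means that $X$ is positive semidefinite. A \textit{spectrahedral shadow}, or briefly a \textit{shadow}, of \textit{size} $\ell$ is a set
\begin{equation}\label{eq:shadow}
S=\set{x\in\R^n\mid\exists y\in\R^m\colon\A(x)+\B(y)+A\mgeq0}
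\end{equation}
with pencils $\A,\B$ of size $\ell$ and a symmetric matrix $A$. One can always take $m\leq\ell^2$. For $m=0$ the set is a \textit{spectrahedron}. We say that $S$ has \textit{order} $b$ if the matrices can be chosen block diagonal with common blocks of size at most $b$. Linear equations and inequalities are expressed by blocks of size one. The shadows of order $2$ are the second-order cone representable sets.

Netzer and Sinn \cite{NS09} observed that $x\in\cone S$ if and only if there are $y,s,t$ with
\begin{equation}\label{eq:cone}
\A(x)+\B(y)+sA\mgeq0,\qquad
\begin{pmatrix}s&x_i\\x_i&t\end{pmatrix}\mgeq0,\quad i=1,\dots,n.
\end{equation}
We rely on the following known results.

\begin{proposition}\label{prop:known}\
\begin{enumerate}[label=(\roman*)]
\item For $b\geq2$, shadows of order $b$ are preserved by finite products and intersections, affine images and preimages, convex hulls of finite unions, conical hulls, polar cones and closures. The resulting size is bounded in terms of the given sizes and dimensions \cite[Section 1]{Sch21}.
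\item Every closed convex semialgebraic subset of $\R^2$ is a shadow of order $2$ \cite[Theorem 0.1]{Sch21}.
\item The cone of nonnegative ternary sextic forms is not a shadow \cite[Corollary 4.25]{Sch18}.
\end{enumerate}
\end{proposition}

By \eqref{eq:limits}, part (i) also covers the operation $S\mapsto\recc(\cl S)$.

For $S\subseteq\R^n\times\R^k$ we denote by $S_\theta=\set{x\mid(x,\theta)\in S}$ the \textit{fibre} over $\theta\in\R^k$. A family $(C_\theta)_{\theta\in\Theta}$ is \textit{semialgebraic} if $\Theta$ is semialgebraic and the $C_\theta$ are the fibres of a semialgebraic set. Quantifier elimination, cell decomposition, semialgebraic choice and the basic properties of dimension are used freely, see \cite{BCR98}. Semialgebraic functions are not assumed to be continuous.

\section{A universality theorem for recession cones}\label{sec:univ}
In this section we realize every convex semialgebraic cone as a recession cone. The sets we use are open cylinders to which convex sets are attached along the boundary.

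\begin{definition}
The \textit{cylinder} of a family $C=(C_\theta)_{\theta\in\bd B_k}$ of convex subsets of $\R^n$ is
\[
Z(C)=\left(\R^n\times\interior B_k\right)\cup\set{(x,\theta)\mid\theta\in\bd B_k,\ x\in C_\theta}.
\]
\end{definition}

The cylinder is convex, because every boundary point of $B_k$ is extreme. Since $B_k$ is bounded, its recession directions have the form $(d,0)$, and such a vector is a recession direction if and only if $d$ is one for every fibre. If all $C_\theta$ are convex cones, we obtain
\begin{equation}\label{eq:reccyl}
\recc Z(C)=\Big(\bigcap_{\theta\in\bd B_k}C_\theta\Big)\times\{0\}.
\end{equation}
Our task is to show that $Z(C)$ is a shadow for sufficiently many families.

\begin{definition}
A family $(C_\theta)_{\theta\in\Theta}$, $\Theta\subseteq\R^k$, is a \textit{polynomial family of order $b$} if its members are given by one system \eqref{eq:shadow}, with blocks of size at most $b$, whose coefficients are polynomials in $\theta$.
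\end{definition}

\begin{proposition}\label{prop:cyl}
If $C=(C_\theta)_{\theta\in\bd B_k}$ is a polynomial family of order $b$, then $Z(C)$ is a shadow of order $\max\{b,3\}$. For rational polynomials of bounded degree, a representation can be computed in polynomial time.
\end{proposition}
\begin{proof}
Multiplying the system by $\norm{\theta}^2$ does not change the family. We may thus assume that every matrix entry is a linear combination of terms $\theta_{i_1}\cdots\theta_{i_s}v$ with $s\geq1$, where $v$ is a variable of the system or the constant $1$.

Introduce variables $\sigma_1,\dots,\sigma_k$ with $\sigma_i\geq\theta_i^2$ and $\sum_i\sigma_i=1$. These constraints have order $2$ and imply $\theta\in B_k$. Now build up each term one factor at a time. Whenever a product $\theta_ip$ is needed, replace it by a new variable $r$ and impose, with another new variable $\lambda$,
\begin{equation}\label{eq:gadget}
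\begin{pmatrix}1&\theta_i&p\\ \theta_i&\sigma_i&r\\ p&r&\lambda\end{pmatrix}\mgeq0.
\end{equation}
The resulting system is affine in all variables, including $\theta$.

Let $\norm\theta=1$. Then $\sigma_i=\theta_i^2$ for all $i$, so the quadratic form of \eqref{eq:gadget} vanishes at $(\theta_i,-1,0)\T$. This vector must lie in the kernel, which gives $r=\theta_ip$. Conversely, $r=\theta_ip$ and $\lambda=p^2$ satisfy \eqref{eq:gadget}. Hence the fibre over $\theta$ is $C_\theta$.

Let $\norm\theta<1$. We can choose $\sigma_i>\theta_i^2$ for all $i$, and then \eqref{eq:gadget} holds for arbitrary $p,r$ and large $\lambda$. Setting all variables $r$ to zero turns the original matrix into the zero matrix. Hence the fibre over $\theta$ is $\R^n$.
\end{proof}

The next result shows that polynomial dependence on $\theta$ is no restriction. For a semialgebraic set $\Theta$, let $\F(\Theta)$ be the set of functions $\varphi\colon\Theta\to\R$ for which the singletons $\{\varphi(\theta)\}$ form a polynomial family of order $2$.

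\begin{proposition}\label{prop:functions}
Every semialgebraic function on $\Theta$ belongs to $\F(\Theta)$. Moreover, every system \eqref{eq:shadow} of order $b\geq2$ whose coefficients are semialgebraic functions on $\Theta$ defines a polynomial family of order $b$.
\end{proposition}
\begin{proof}
\textit{Coefficients.} Let $\varphi\in\F(\Theta)$. By \eqref{eq:cone}, the lines
\[
\set{(p,r)\mid r=\varphi(\theta)p}=\cone\{(1,\varphi(\theta))\}-\cone\{(1,\varphi(\theta))\}
\]
form a polynomial family of order $2$. A product of $\varphi$ with a variable can therefore be replaced by a new variable. Thus every system of order $b\geq2$ with coefficients in $\F(\Theta)$ defines a polynomial family of order $b$, and the second assertion follows from the first. Applying this to linear equations, we also see that $\F(\Theta)$ is a ring that contains the polynomials and the reciprocals of its nowhere vanishing elements.

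\textit{Case distinctions.} For a polynomial $\varphi$, consider the conditions
\[
0\leq r\leq1,\qquad(1-r)\varphi(\theta)\leq0,\qquad\exists s\geq0\colon r\leq s\varphi(\theta).
\]
Their only solution is $r=1$ if $\varphi(\theta)>0$, and $r=0$ otherwise. Hence the ring $\F(\Theta)$ contains the indicator function $\chi$ of every semialgebraic subset $\Theta'$. Suppose that a system describes $\psi\in\F(\Theta')$ by the variable $r$. Multiplying it by $\chi$ and adding the equation $(1-\chi)r=0$ shows that the extension of $\psi$ by zero lies in $\F(\Theta)$. We may therefore pass to the pieces of a finite semialgebraic partition of $\Theta$ at any time.

\textit{Roots.} After such a partition, a semialgebraic function $\varphi$ is a root of a monic polynomial $q(t)=t^d+\sum_{i<d}q_it^i$ whose coefficients are rational functions without poles, so that $q_i\in\F(\Theta)$. We show by induction on $d$ that every semialgebraic root of a monic polynomial with coefficients in $\F(\Theta)$ lies in $\F(\Theta)$. This is clear for $d=1$.

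Let $d\geq2$. As in Thom's lemma, we isolate $\varphi$ by the roots of the derivatives. After a further partition, the real roots of $q',\dots,q^{(d-1)}$ are semialgebraic functions, and they lie in $\F(\Theta)$ by induction. So do the functions $\pm(2+\sum_iq_i^2)$, which strictly enclose $\varphi$. On each piece of a partition, either $\varphi$ equals one of these functions and we are done, or it lies strictly between two consecutive ones. In the latter case map the interval between them affinely onto $[0,1]$. Choosing the orientation and the sign suitably on each piece, we transform $q$ into a polynomial $g$ with coefficients in $\F(\Theta)$ such that $g',\dots,g^{(d)}$ have no zero in $(0,1)$ and $g',g''>0$ there. It remains to show that the root $\tau^*\in(0,1)$ of $g$ lies in $\F(\Theta)$.

If a polynomial $h$ of degree $e$ has Bernstein coefficients $\beta_0,\dots,\beta_e$ on $[0,1]$, then $\beta_0=h(0)$, $\beta_e=h(1)$, and $h'$ has Bernstein coefficients $e(\beta_{i+1}-\beta_i)$. Suppose that the latter are all nonnegative or all nonpositive, and that $h$ has no zero in $(0,1)$. Then the $\beta_i$ lie between $h(0)$ and $h(1)$, so they too are all nonnegative or all nonpositive. Descending from the constant $g^{(d)}$, we find that $g''$ has nonnegative Bernstein coefficients. Consequently
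\[
g(\tau)=\alpha+\beta\tau+\sum_{i=0}^{d-2}c_iH_i(\tau),\qquad\alpha,\beta,c_i\in\F(\Theta),\quad c_i\geq0,
\]
where $H_i$ is a fixed polynomial with $H_i''(\tau)=\tau^i(1-\tau)^{d-2-i}$.

The epigraph $P_i$ of $H_i$ over $[0,1]$ has order $2$ by Proposition \ref{prop:known}(ii). By polarity, so has
\[
Q_i=\set{(\mu,u,v)\mid\mu\geq0,\ \mu H_i(s)\geq u+vs\text{ for all }s\in[0,1]}.
\]
Consider the system
\begin{gather*}
(\tau,h_i)\in P_i,\qquad(\mu,u_i,v_i)\in Q_i,\qquad i=0,\dots,d-2,\\
\alpha+\beta\tau+\sum_ic_ih_i\leq0,\qquad\alpha\mu+\sum_ic_iu_i=-\tau,\qquad\beta\mu+\sum_ic_iv_i=1.
\end{gather*}
It has order $2$ and coefficients in $\F(\Theta)$. A solution satisfies $g(\tau)\leq0$, so $\tau\leq\tau^*$. It also satisfies $\mu g(s)\geq s-\tau$ on $[0,1]$, and $s=\tau^*$ gives $\tau\geq\tau^*$. Conversely, a solution is given by $\tau=\tau^*$, $h_i=H_i(\tau^*)$, $\mu=1/g'(\tau^*)$ and the tangents $u_i+v_is$ of $\mu H_i$ at $\tau^*$. Hence $\tau^*\in\F(\Theta)$.
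\end{proof}

\begin{corollary}\label{cor:cyl}
Let $C=(C_\theta)_{\theta\in\bd B_k}$ be a semialgebraic family of shadows of order $b$ and bounded size. Then $Z(C)$ is a shadow of order $\max\{b,3\}$.
\end{corollary}
\begin{proof}
After padding with zeros, all $C_\theta$ have representations with the same block structure and number of variables. That given matrices represent $C_\theta$ is a first-order condition, so they can be chosen as semialgebraic functions of $\theta$. Now apply Propositions \ref{prop:functions} and \ref{prop:cyl}.
\end{proof}

A closed convex cone is an intersection of halfspaces. For other cones we need the classical lexicographic form of this fact, cf.\ \cite{Ham55}. Let $\Lambda\subseteq\R^n$ consist of the origin and all vectors whose first nonzero coordinate is positive. It is a convex cone, and it has order $2$ because
\[
\Lambda=\sum_{j=1}^n\cone\set{u\in\R^n\mid u_1=\dots=u_{j-1}=0,\ u_j=1}.
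\]

\begin{proposition}\label{prop:lex}
If $K\subseteq\R^n$ is a convex cone and $\theta\notin K$, then there is a matrix $T\in\R^{n\times n}$ with $TK\subseteq\Lambda$ and $T\theta\notin\Lambda$.
\end{proposition}
\begin{proof}
The cone $K$ does not meet $\set{t\theta\mid t>0}$. Hence some linear form $w\neq0$ is nonnegative on $K$ and satisfies $w(\theta)\leq0$. We take it as the first row of $T$. If $w(\theta)<0$, which is always the case for $n=1$, let the other rows be zero. Otherwise obtain them by induction from $K\cap\ker w$ and $\theta\in\ker w$, and extend them linearly to $\R^n$.
\end{proof}

\begin{theorem}\label{thm:main}
For every convex semialgebraic cone $K\subseteq\R^n$, closed or not, there is a spectrahedral shadow $S\subseteq\R^n\times\R^n$ of order $3$ with
\[
\recc S=K\times\{0\}\qquad\text{and}\qquad\cl S=\R^n\times B_n.
\]
\end{theorem}
\begin{proof}
For $\theta\in\bd B_n\setminus K$ choose $T(\theta)$ as in Proposition \ref{prop:lex}, and put $T(\theta)=0$ for $\theta\in\bd B_n\cap K$. Since $K$ is semialgebraic, the choice can be made semialgebraically. The cones $C_\theta=\set{x\mid T(\theta)x\in\Lambda}$ form a semialgebraic family of shadows of order $2$ and bounded size. Their intersection is a cone that contains $K$ and no unit vector outside $K$, so it equals $K$. By Corollary \ref{cor:cyl} and \eqref{eq:reccyl}, the set $S=Z(C)$ has the stated properties.
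\end{proof}

This yields a corrected form of the Helton--Nie conjecture.

\begin{corollary}
A set is convex and semialgebraic if and only if it is an affine preimage of the recession cone of a spectrahedral shadow. In particular, the convex semialgebraic sets form the smallest class that contains the cone of positive semidefinite $3\times3$ matrices and is preserved by products, affine images, affine preimages and recession cones.
\end{corollary}
\begin{proof}
All these operations preserve convex semialgebraic sets. Conversely, given such a set $C$, apply Theorem \ref{thm:main} to $K=\cone(C\times\{1\})$. Then $C=\set{x\mid(x,1,0)\in\recc S}$.
\end{proof}

\section{Bounds on the block size and the ambient dimension}\label{sec:sharp}
Theorem \ref{thm:main} uses blocks of size $3$ and $n$ additional dimensions. In this section we show that the first number is optimal and that the second is optimal up to a constant factor, even for closed cones. Both proofs start from a converse of \eqref{eq:reccyl}. Note that the hypothesis on $\recc S$ below can always be arranged by a linear change of coordinates.

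\begin{proposition}\label{prop:fibres}
Let $S\subseteq\R^n\times\R^k$ be a nonempty convex set with $\recc S=K\times\{0\}$ and $\interior K\neq\emptyset$. Let $\Theta$ be the projection of $S$ onto $\R^k$ and put $R_\theta=\recc(\cl S_\theta)$. Then
\[
\cl K=\bigcap_{\theta\in\Theta}R_\theta,
\]
and $R_\theta$ is the same for all $\theta\in\interior\Theta$.
\end{proposition}
\begin{proof}
We have $K=\bigcap_\theta\recc S_\theta$ and
\[
\interior R_\theta\subseteq\recc S_\theta\subseteq R_\theta.
\]
The first inclusion holds because $S_\theta+\interior R_\theta\subseteq\interior\cl S_\theta\subseteq S_\theta$. As $R_\theta$ is closed, it contains $\cl K$. Conversely, let $d\in\bigcap_\theta R_\theta$ and $\bar d\in\interior K$. For $t>0$ the vector $d+t\bar d$ is interior to every $R_\theta$, so it lies in $K$. Hence $d\in\cl K$.

If $\theta\in\interior\Theta$, then $\cl S_\theta=(\cl S)_\theta$ by \cite[Theorem 6.6 and Corollary 6.5.1]{Roc70}. Therefore $R_\theta=\set{d\mid(d,0)\in\recc(\cl S)}$ by \cite[Theorem 8.3]{Roc70}.
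\end{proof}

\begin{theorem}\label{thm:soc}
If $S$ is a nonempty shadow of order $2$, then $\cl(\recc S)$ is a shadow of order $2$.
\end{theorem}
\begin{proof}
Each cone $R_\theta$ in Proposition \ref{prop:fibres} has order $2$. It thus suffices to prove the following claim: for every shadow $S\subseteq\R^n\times\R^k$ of order $2$, only finitely many different cones $\recc(\cl S_\theta)$ arise from the nonempty fibres.

Let $\hat S=\set{(x,\theta,y)\mid\A(x,\theta)+\B(y)+A\mgeq0}$ project onto $S$. We use induction on the number of blocks of size two and, when this is fixed, on the number of blocks of size one.

Suppose first that $\B(y)\mgeq0$ implies $\B(y)=0$. Then every recession direction of $\hat S$ that is annihilated by the projection belongs to the lineality space of $\hat S$. By \cite[Theorem 9.1]{Roc70}, $S$ is closed, and all nonempty fibres have the same recession cone.

Otherwise choose $\bar y$ with $0\neq\B(\bar y)\mgeq0$. The set $\hat S+\R(0,0,\bar y)$ also projects onto $S$. It is described by requiring that each block $X$ satisfy $X+tY\mgeq0$ for all large $t$, where $Y$ is the corresponding block of $\B(\bar y)$. If $Y=0$, this is the old condition. If $Y$ is positive definite, it is no condition. In the remaining case we have, in a suitable basis,
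\[
Y=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad X=\begin{pmatrix}a&b\\b&c\end{pmatrix},
\]
and the condition reads ``$a>0$ or $a=b=0$''.

Distributing these alternatives writes $S$ as a finite union of convex sets. Each of them is given by a system that precedes the original one in the induction, except that some linear inequalities are strict. Making those inequalities weak does not change the closure of a nonempty fibre, so the claim holds for each of these sets. By \eqref{eq:limits}, $\recc(\cl S_\theta)$ is the union of the cones belonging to their nonempty fibres over $\theta$. This leaves finitely many possibilities.
\end{proof}

The cone of positive semidefinite $3\times3$ matrices does not have order $2$ \cite{Faw19}. Hence order $3$ cannot be avoided in Theorem \ref{thm:main}.

We turn to the dimension. The closed cones that can be obtained with $k$ additional dimensions are the feasible sets of semi-infinite semidefinite systems with an index set of dimension less than $k$.

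\begin{theorem}\label{thm:codim}
Let $K\subseteq\R^n$ be a closed convex cone with nonempty interior and let $k\geq1$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $K\times\{0\}=\recc S$ for a shadow $S\subseteq\R^n\times\R^k$.
\item $K\times\{0\}=\cl(\recc S)$ for a shadow $S\subseteq\R^n\times\R^k$.
\item $K$ is the intersection of a semialgebraic family $(R_\theta)_{\theta\in\Theta}$ of closed cones that are shadows of bounded size, where $\dim\Theta\leq k-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). The cones $R_\theta$ of Proposition \ref{prop:fibres} form a semialgebraic family of shadows of bounded size. It is enough to keep the parameters on the boundary of the convex set $\Theta$ and at most one interior point. This gives (iii).

Assume (iii). If $k=1$, then $\Theta$ is finite, $K$ is a shadow, and $S=K\times\{0\}$ satisfies (i). If $k\geq2$, a cell decomposition provides a semialgebraic injection of $\Theta$ into $\bd B_k$. Assign $\R^n$ to the points outside its image, and apply Corollary \ref{cor:cyl} and \eqref{eq:reccyl}.
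\end{proof}

In particular, $\cl(\recc S)$ is a shadow whenever $\recc S$ has codimension at most one. To separate the higher levels we need a compactness property. It is the geometric counterpart of the rescaling of semidefinite factorizations in \cite{BDP15}, and the proof uses facial reduction \cite{BW81}.

\begin{proposition}\label{prop:limit}
If nonempty compact shadows $D_j\subseteq\R^n$ of bounded size converge in Hausdorff distance to a compact set $D$, then $D$ is a shadow.
\end{proposition}
\begin{proof}
Write $D_j$ as an affine image of a spectrahedron $G$ of minimal size $r$, where $r=0$ is allowed. The matrix inequality of $G$ is strictly feasible. Otherwise we could restrict it to the affine hull of $G$ and compress it to the range of a feasible matrix of maximal rank.

Let $z$ be a direction at which the pencil of $G$ takes a value $Y\mgeq0$. Since $D_j$ is bounded, the affine map is constant along $z$. Suppose that $Y\neq0$, and compress the inequality to $\ker Y$. The new spectrahedron contains $G$. Its strictly feasible points are dense in it, and each of them is moved into $G$ by adding a large multiple of $z$. As $D_j$ is closed, the image is unchanged, which contradicts minimality. Thus $Y=0$.

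It follows that the feasible matrices form a compact set of which $D_j$ is an affine image. After a congruence, the determinant attains its maximum on this set at the identity $I$. By the optimality condition,
\[
D_j=\pi_j\left(\set{X\in L_j\mid I+X\mgeq0}\right),
\]
where $L_j$ is a linear space of matrices of trace zero and $\pi_j$ is affine. We take $\pi_j$ to be constant in the directions orthogonal to $L_j$. The set in parentheses contains the unit ball of $L_j$ and lies in the ball of radius $r$. Hence the maps $\pi_j$ are bounded. Along a subsequence, $r$ and $\dim L_j$ are constant, $L_j\to L$ and $\pi_j\to\pi$. Since $I$ is positive definite, the spectrahedra converge as well, and $D=\pi(\set{X\in L\mid I+X\mgeq0})$.
\end{proof}

We also use a theorem of Br\"ocker \cite{Bro92} and of Lion and Speissegger \cite{LS04}: the closure, in Hausdorff distance, of a uniformly bounded semialgebraic family of nonempty compact sets is again a semialgebraic family, with a parameter set of no larger dimension.

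Let $V\cong\R^{28}$ be the space of ternary sextic forms. For $N\geq1$ define
\[
K_N=\Big\{(f_1,\dots,f_N)\in V^N\;\Big|\;\sum_{i=1}^N\min_{\norm q=1}f_i(q)\geq0\Big\}.
\]
This is a closed convex semialgebraic cone with nonempty interior.

\begin{theorem}\label{thm:lower}
The cone $K_N\times\{0\}\subseteq\R^{28N}\times\R^k$ is the recession cone of a spectrahedral shadow if and only if $k\geq N+1$.
\end{theorem}
\begin{proof}
For $\theta\in(\bd B_2)^N$ let $R_\theta$ be defined like $K_N$, but with the $i$-th minimum taken over the great circle $\set{(s\theta_i,t)\mid s^2+t^2=1}$. These closed cones intersect in $K_N$. A tuple $f$ lies in $R_\theta$ if and only if there are numbers $\gamma_i$ with sum zero such that all binary forms $f_i(s\theta_i,t)-\gamma_i(s^2+t^2)^3$ are nonnegative. Nonnegative binary forms are sums of squares, so the $R_\theta$ are shadows of bounded size. By Theorem \ref{thm:codim}, every $k\geq N+1$ is possible.

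For the converse it suffices to exclude $k=N$. Suppose that $K_N=\bigcap_{\theta\in\Theta}R_\theta$ as in Theorem \ref{thm:codim}(iii), with $\dim\Theta\leq N-1$. Let $\ev_q\in V^*$ denote evaluation at $q$ and put $M=\conv\set{\ev_q\mid q\in\bd B_3}$. By Proposition \ref{prop:known}(iii) and polarity, $M$ is not a shadow. The linear forms that are nonnegative on $K_N$ form the cone with compact base $M^N$. This base is cut out by the equation $\psi(\bar f)=N$, where $\bar f_i(q)=\norm q^6$. Therefore the sets
\[
D_\theta=\set{\psi\in(V^N)^*\mid\psi\geq0\text{ on }R_\theta,\ \psi(\bar f)=N}
\]
are compact shadows of bounded size inside $M^N$. We discard the empty ones. By the bipolar theorem, their union has closed convex hull $M^N$.

For $p\in(\bd B_3)^N$, the point $\ev_p=(\ev_{p_1},\dots,\ev_{p_N})$ is extreme in $M^N$, as it is exposed by the forms $f_i(q)=\norm q^6-(p_i\T q)^6$. Hence it lies in the closure of the union of the $D_\theta$, and thus in a Hausdorff limit of these sets. Add all such limits to the family. The enlarged family is semialgebraic with a parameter set of dimension at most $N-1$, and its members are shadows by Proposition \ref{prop:limit}.

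The points $p$ form a set of dimension $2N$. So for some member $D$ of the enlarged family, the set $\set{p\mid\ev_p\in D}$ has dimension at least $N+1$. One of its $N$ projections to $\bd B_3$ must have dimension two. The corresponding projection of $D$ is a shadow inside $M$ that contains $\ev_q$ for all $q$ in a nonempty open subset of the sphere. Finitely many rotations of this subset cover the sphere, and rotations act linearly on $V^*$ and preserve $M$. Hence $M$ is the convex hull of finitely many shadows, a contradiction.
\end{proof}

\section{The complexity of approximating recession cones}\label{sec:compl}
In this section shadows are given by rational matrices, and complexity refers to the Turing model. The algorithm of \cite{DL22} works under three assumptions:
\begin{enumerate}[label=(S\arabic*)]
\item $S$ is a closed proper subset of $\R^n$.
\item A strictly feasible point of the system \eqref{eq:shadow} is given.
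\item An interior point of $\recc S$ of norm at most one is given.
\end{enumerate}
It repeatedly decides whether a semidefinite program is unbounded. We first show that exact decisions of this kind cannot be avoided, although only an approximation is sought. By \textit{semidefinite feasibility} we mean the problem of deciding whether rational linear equations have a positive semidefinite solution.

\begin{proposition}\label{prop:closed}
Let $0<\varepsilon<1/2$. Semidefinite feasibility reduces in polynomial time to computing an $\varepsilon$-approximation of $\recc S$ for a shadow $S\subseteq\R^2$ that satisfies (S1)--(S3).
\end{proposition}
\begin{proof}
Let the instance be $U\mgeq0$, $\operatorname{trace}(F_jU)=b_j$ for all $j$. Put $\B(y)=\sum_jy_jF_j$, and let $\gamma\in[0,\infty]$ be the infimum of the traces of the solutions. The dual program is strictly feasible, so
\[
\gamma=\sup\set{b\T y\mid I-\B(y)\mgeq0}.
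\]
By \cite{PK97}, a feasible instance has $\gamma\leq2^{2^N}$, where $N$ is a polynomial in the input length. Let $\B',b',\gamma'$ belong in the same way to the instance whose solutions are the block diagonal matrices with blocks
\[
\begin{pmatrix}1&u_{j-1}\\u_{j-1}&u_j\end{pmatrix}\mgeq0,\qquad j=1,\dots,N,\qquad u_0=2.
\]
Then $2^{2^N}\leq\gamma'<\infty$. This instance has a positive definite solution, so its dual supremum is attained. Define $S$ as the set of all $(x_1,x_2)$ for which there are $y,y'$ and $\lambda\in[0,1]$ with
\[
x_2\geq0,\quad x_1\leq b\T y+(b')\T y',\quad\lambda I-\B(y)\mgeq0,\quad(1-\lambda)I-\B'(y')\mgeq0.
\]
If the instance is feasible, weak duality gives $x_1\leq\lambda\gamma+(1-\lambda)\gamma'\leq\gamma'$, and the bound is attained with $\lambda=0$. Thus $S=(-\infty,\gamma']\times[0,\infty)$. Otherwise $S=\R\times[0,\infty)$.

In both cases $S$ is closed, the point $x=(-1,1)$, $y=0$, $y'=0$, $\lambda=1/2$ is strictly feasible, and $(-1/2,1/2)\in\interior\recc S$. The distance from $(1,0)$ to $\recc S$ is $1$ in the first case and $0$ in the second. An $\varepsilon$-approximation determines this distance up to $\varepsilon$.
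\end{proof}

Without the assumptions, nonconvex problems can be encoded. The class $\forall\R$ consists of the problems that reduce in polynomial time to the truth of a universal sentence over the reals. It contains coNP, and deciding that an integer polynomial of degree at most four has no real zero is complete for it \cite{BSS89,SS17}.

For the upper bounds we use the following result of Ramana \cite{Ram97}. To a spectrahedron $G$ one can associate two systems of linear matrix inequalities of polynomial size, whose coefficients are explicit affine functions of the data of $G$. The first is solvable if and only if $G=\emptyset$. The second has unknowns $(w,\gamma,z)$, and for $G\neq\emptyset$ it is solvable in $z$ if and only if $w\T x\leq\gamma$ holds on $G$.

\begin{theorem}\label{thm:hard}
Let $S\subseteq\R^n$ be a spectrahedral shadow given by rational data.
\begin{enumerate}[label=(\roman*)]
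\item Deciding whether $S$ is closed is $\forall\R$-complete. It is coNP-hard for $n=2$.
\item Deciding whether a rational vector lies in $\recc S$ is $\forall\R$-complete. It is coNP-hard for $n=3$.
\item For every $0<\varepsilon<1$, computing an $\varepsilon$-approximation of $\recc S$ is $\forall\R$-hard. It is NP-hard for $n=3$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with membership in $\forall\R$. Positive semidefiniteness is expressed existentially by a factorization. Hence $x\in S$ has an existential description of polynomial length, and by Ramana's first system so has $x\notin S$. The same then holds for $d\notin\recc S$, which means that $x\in S$ and $x+d\notin S$ for some $x$.

For $S\neq\emptyset$ we have $x\in\cl S$ if and only if no inequality $w\T x'\leq\gamma$ that is valid for all $x'\in S$ satisfies $w\T x\geq\gamma+1$. By Ramana's second system, this is the infeasibility of a linear matrix inequality whose coefficients are affine in $x$. By the first system, it is an existential condition. So the existence of a point in $\cl S\setminus S$ is expressed by an existential sentence of polynomial length.

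For the lower bounds we construct, in polynomial time, shadows of the form
\begin{equation}\label{eq:hard}
S=\big([0,\infty)\times B_k\big)\setminus\big((0,\infty)\times E\big),\qquad E\subseteq\bd B_k.
\end{equation}
If $E=\emptyset$, then $\recc S$ is the ray generated by $(1,0)$. Otherwise $\recc S=\{0\}$. For $\varepsilon<1$, an $\varepsilon$-approximation is nonzero in the first case and zero in the second. Moreover, the slice $\set{\theta\mid(1,\theta)\in S}=B_k\setminus E$ is closed if and only if $E=\emptyset$. It therefore suffices to show that deciding $E=\emptyset$ is $\forall\R$-hard in general and coNP-hard for $k=2$.

Let $p$ be a polynomial of degree at most four in $k-1$ variables. Put
\begin{align*}
\tilde p(\theta)&=(1-\theta_k)^4\,p\Big(\frac{\theta_1}{1-\theta_k},\dots,\frac{\theta_{k-1}}{1-\theta_k}\Big),\\
C_\theta&=\set{x\in\R\mid\exists y\colon\tilde p(\theta)y=(1-\theta_k)x}.
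\end{align*}
This is a polynomial family with coefficients of degree at most four. By Proposition \ref{prop:cyl} we can compute a representation of $\set{(x,\theta)\in Z(C)\mid x\geq0}$. This set has the form \eqref{eq:hard}, and $E$ corresponds to the real zeros of $p$ under stereographic projection.

For $k=2$ we identify $\R^2$ with $\mathbb C$ and encode truth assignments by points on the unit circle, an idea that goes back to Plaisted \cite{Pla84}. Take a formula in conjunctive normal form with $N$ variables, none of which occurs twice in a clause. Let $s_{cj}$ be $1$, $-1$ or $0$ if variable $j$ occurs in clause $c$ positively, negatively or not at all. For $j=1,\dots,N$ and $z\in\bd B_2$ let
\[
C^j_z=\set{(z',\lambda)\mid z'=z^2,\ s_{cj}\im(z)\,\lambda_c\leq0\text{ for all clauses }c}.
\]
Define $S$ as the set of all $(x,z_1)$ for which there are $\lambda\geq0$ and $z_2,\dots,z_{N+1}$ with
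\[
x=\sum_c\lambda_c,\qquad\big((z_{j+1},\lambda),z_j\big)\in Z(C^j),\quad j=1,\dots,N.
\]
Again Proposition \ref{prop:cyl} yields a representation in polynomial time. If $|z_1|<1$, the choice $z_2=\dots=z_{N+1}=0$ allows every $x\geq0$. If $|z_1|=1$, then $z_j=z_1^{2^{j-1}}$, and $\lambda_c$ can be positive exactly if $s_{cj}\im z_j\leq0$ for all $j$. So $S$ has the form \eqref{eq:hard} with
\[
E=\set{z_1\in\bd B_2\mid\text{for every }c\text{ there is a }j\text{ with }s_{cj}\im z_j>0}.
\]
For a point of $E$, the signs of the numbers $\im z_j$ give a satisfying assignment. Conversely, every sign pattern occurs. Indeed, if $z_1=\exp(2\pi i\alpha)$ with $\alpha\in(0,1)$ irrational, then $\im z_j$ is positive or negative according as the $j$-th binary digit of $\alpha$ is $0$ or $1$. Thus $E=\emptyset$ if and only if the formula is unsatisfiable.
\end{proof}

\section{Examples}
The proof of Theorem \ref{thm:main} uses quantifier elimination and gives no useful bound on the number of blocks. For particular cones the construction is small, as the following examples show.

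\begin{example}\label{ex:cop}
For $\theta,v\in\R^n$ and $p,\lambda\in\R$ put
\[
G(\theta,v,p,\lambda)=\begin{pmatrix}1&\theta\T&p\\ \theta&I&v\\ p&v\T&\lambda\end{pmatrix}.
\]
This matrix is positive semidefinite for large $\lambda$ if and only if either $\norm\theta<1$, or $\norm\theta=1$ and $p=\theta\T v$. Let $S$ consist of the pairs $(X,\theta)$ of a symmetric $n\times n$ matrix and a vector $\theta\geq0$ for which there are $r\in\R^n$, $s\geq0$ and $\lambda$ with
\[
G(\theta,r,s,\lambda)\mgeq0,\qquad G(\theta,Xe_i,r_i,\lambda)\mgeq0,\quad i=1,\dots,n.
\]
Here $Xe_i$ is the $i$-th column of $X$. The fibre over a nonnegative unit vector $\theta$ is $\set{X\mid\theta\T X\theta\geq0}$, and every other nonempty fibre is the whole space. Hence $\recc S$ is the cone of copositive matrices times $\{0\}$. The shadow $S$ has size $(n+1)(n+3)$, whereas for $n\geq5$ its recession cone has no representation of any size \cite{BKT22}.
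\end{example}

\begin{example}
For $n=5$, two additional dimensions are enough. For a nonnegative unit vector $\theta\in\R^2$ let $T_\theta$ be the matrix with columns $e_1,e_2,e_3,\theta_1e_4+\theta_2e_5$. A matrix $X$ is copositive if and only if all $4\times4$ matrices $T_\theta\T XT_\theta$ are. By \cite{Dia62}, this means that each of them is the sum of a positive semidefinite and a nonnegative matrix. Theorem \ref{thm:codim} now gives a shadow in $\R^{17}$ whose recession cone is closed, has codimension two and is not a shadow.
\end{example}

\begin{example}
Let $S\subseteq\R^{20}$ be the set of Example \ref{ex:cop} for $n=5$, and consider the shadow $S'=S\times\{0\}+\cone(\R^{20}\times\{1\})$. Then
\[
\recc S'=\big(\recc S\times\{0\}\big)\cup\big(\R^{20}\times(0,\infty)\big).
\]
This cone has interior points, but its intersection with a hyperplane is not a shadow. Thus Assumption (S3), which ensures that the closure of the recession cone is a spectrahedral shadow, does not ensure this for the cone itself.
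\end{example}

\end{document}
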